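# Nonidentification from unlinked order statistics and rounded spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two order statistics of repeated measurements, recorded exactly and for the same unit, are known to identify the distributions of a latent variable and of bounded i.i.d. errors with a density. This paper asks whether more order statistics can replace that exact link. For every $n$, we construct two structures, with smooth log-concave densities on $[0,1]$ and different error variances, under which every order statistic of every sample of size at most $n$ has the same distribution. This gives a counterpart for cross-sums of Rossberg's counterexample for spacings, and it disproves a conjecture of Konstantopoulos and Yuan on distribution functions. Without shape restrictions, identification also fails when each order statistic is linked to all identities and to all spacings rounded to a fixed mesh. The structures at which it then fails are dense in total variation among absolutely continuous structures with nonnegative errors.

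*Keywords*: Measurement error, Order statistics, Nonidentification, Cross-sum, Spacing, Convex integration

## 1 Introduction

A latent variable $\xi$ is measured several times,
$$X_j=\xi+\varepsilon_j,\qquad j=1,\dots,n,$$
with i.i.d. errors independent of $\xi$, and the researcher sees only order statistics of the measurements. Answering a question of Athey and Haile (2002), Cho, Luo and Xiao (2024), henceforth CLX, prove that any two order statistics identify both distributions if the errors have a light-tailed density and a finite lower bound. Luo (2026) reaches the same conclusion for errors with regular, thinner-than-Gaussian tails on both sides. Like the lemma of Kotlarski (1967), these results use measurements that are *linked*: both exact values are recorded for the same unit.

We ask whether additional order statistics can make up for a missing or imprecise link. The question comes from the form of the CLX restriction, which concerns the joint distribution of a *spacing* and a *cross-sum*. By a counterexample of Rossberg (1972), the spacing alone is not enough. CLX show numerically that the cross-sum alone detects that counterexample. Cross-sums are exactly the content of unlinked data (Lemma 3.1), and each new rank or sample size supplies more of them. With many observed distributions and only two unknown ones, the model looks heavily overidentified.

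Earlier results point the same way, under extra conditions. Luo and Xiao (2019) treat two consecutive ranks under a stochastic dominance restriction. Hernández, Quint and Turansick (2020) identify the model from variation in the number of bidders when the densities are piecewise real analytic. Konstantopoulos and Yuan (2021) prove that the marginal distributions of the top two order statistics suffice when the variables are positive and the error c.d.f. is right analytic. They conjecture that analyticity can be dropped for all c.d.f.s. Hu, Yuan and Zhao (2023) refute a broader conjecture from the same paper, on càdlàg functions, but their examples are not c.d.f.s.

We show that no finite collection of unlinked order statistics identifies the model, even when all densities are infinitely differentiable, log-concave and supported on $[0,1]$ (Theorem 3.1). In particular, the conjecture for c.d.f.s is false, and analyticity cannot be weakened to smoothness in the results above. For errors supported on a bounded interval, a collection of unlinked order statistics identifies the model if and only if it is infinite (Corollary 3.2).

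We then restore most of the link. Suppose each order statistic is observed together with the identities at all ranks and with all spacings, rounded to a fixed mesh. Without shape restrictions, identification still fails, however fine the mesh. It fails at a dense set of structures, and the two observationally equivalent structures can be almost mutually singular in every component (Theorem 3.2).

The proof removes the error of an approximate solution by adding ever faster oscillations. This principle, convex integration, is due to Nash (1954); see also De Lellis and Székelyhidi (2013). The gap between analytic and smooth uniqueness also has a precedent in the Cauchy problem (Hörmander, 1975). The step specific to our problem is a convolution factorization through which one structure can be made to oscillate while the other barely changes.

Section 2 gives two examples, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

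## 2 Motivating Examples

**Example 2.1 (Transaction prices).** In an ascending auction with $m$ bidders, let $\xi$ be the unobserved quality of the item and $\varepsilon_j$ the private component of bidder $j$'s value. The price is the second highest of $X_1,\dots,X_m$. If participation is exogenous and $m$ ranges from $2$ to $n$, price data reveal the distributions of $n-1$ order statistics. These come from different auctions, so no link between them exists. This is the variation used by Hernández et al. (2020).

**Example 2.2 (Bracketed wage offers).** Let $X_j$ be the $j$th log wage offer to a worker with productivity $\xi$. Suppose a survey records the best offer exactly, but asks only for the bracket containing its margin over each other offer. The researcher then observes one exact order statistic, linked to rounded spacings.

## 3 The Model and Main Results

### 3.1 The Setup

**Assumption 3.1 (Sampling process).** $X_j=\xi+\varepsilon_j$ for $j\ge1$, where $\xi\sim F_\xi$, $\varepsilon_j\sim F_\varepsilon$, and all these variables are independent.

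**Assumption 3.2 (Support).** $F_\varepsilon$ is absolutely continuous, and its support is $[0,b]$ for some unknown $b<\infty$.

A *structure* is a pair $(F_\xi,F_\varepsilon)$ satisfying these assumptions. They imply the assumptions of CLX, so one linked pair of order statistics identifies the structure.

Write $X_{r:m}$ for the $r$th smallest of $X_1,\dots,X_m$. A *design* is a nonempty set $\mathcal D$ of pairs $(r,m)$ with $1\le r\le m$. The researcher knows the marginal distribution of $X_{r:m}$ for each $(r,m)\in\mathcal D$. The design *identifies the model* if no two distinct structures generate the same marginals. Total variation distance is denoted by $d_{TV}$ and takes values in $[0,1]$.

### 3.2 Nonparametric Nonidentification

We first isolate what unlinked data say about the errors. Let $\eta_{r:m}$ and $\eta'_{r:m}$ be order statistics of independent samples from $F$ and $G$. The necessity part of the next lemma follows the argument of CLX.

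**Lemma 3.1.** *Let $F$ and $G$ satisfy Assumption 3.2. There are latent distributions $F_\xi$ and $G_\xi$ such that $(F_\xi,F)$ and $(G_\xi,G)$ generate the same marginals on $\mathcal D$ if and only if*
$$\eta_{r:m}+\eta'_{s:l}\ \overset d=\ \eta'_{r:m}+\eta_{s:l}\qquad\text{for all }(r,m),(s,l)\in\mathcal D.\tag{1}$$

The c.d.f. of $\eta_{r:m}$ is a linear combination of $F,\dots,F^m$ with universal coefficients. To match all marginals up to sample size $n$, it therefore suffices to find error c.d.f.s $F_1,F_2$ and smooth latent c.d.f.s $H_1,H_2$ with
$$H_2'*F_1^{\,i}=H_1'*F_2^{\,i},\qquad i=1,\dots,n.\tag{2}$$

For intuition, take $n=2$. Equation (2) is automatic if, for $a=1,2$,
$$H_a=\nu_a*B,\qquad F_a=\nu_a*A_1,\qquad F_a^2=\nu_a*A_2,$$
where the $\nu_a$ are signed measures. Relax the last requirement to $\nu_a*A_2=F_a^2+V_a$, with a small slack $V_a\ge0$. Adding $\sqrt{2V_1}\cos\omega x$ to $F_1$ raises the local average of $F_1^2$ by $V_1$. All its other effects on $F_1$ and $F_1^2$ oscillate rapidly.

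Such oscillations can be inserted into $\nu_1*A_i$ with almost no effect on $\nu_2*A_i$. We add a minute multiple of them to $A_i$, and we add to $\nu_1$ a filter that amplifies high frequencies and suppresses low ones. The resulting error is far smaller than the slack just used, though it lies closer to the ends of the support. We hold back some slack to absorb it, and repeat at a higher frequency. For general $n$, the cumulants of orders $2,\dots,n$ of the oscillation take the place of its variance. The limit gives the main result.

**Theorem 3.1.** *For every $n\ge2$, there are structures $(F_\xi,F_\varepsilon)$ and $(G_\xi,G_\varepsilon)$ under which $X_{r:m}$ has the same distribution for all $1\le r\le m\le n$, although $F_\varepsilon$ and $G_\varepsilon$ have different variances. All four densities belong to $C^\infty(\mathbb R)$, are positive on $(0,1)$, and vanish elsewhere. The structures can be chosen to have either one of the following properties.*

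*(a) All four densities are log-concave.*

*(b) For a prescribed $\kappa>0$, both $F_\xi$ and $F_\varepsilon$ are within total variation distance $\kappa$ of the uniform distribution on $[0,1]$, while*
$$d_{TV}(F_\xi,G_\xi)>1-\kappa,\qquad d_{TV}(F_\varepsilon,G_\varepsilon)>1-\kappa.$$

Part (a) shows that a standard shape restriction of auction theory does not restore identification. Part (b) shows that the ambiguity in the densities can be nearly as large as possible. For Laplace transforms $\widehat u(s)=\int_0^\infty e^{-sx}u(x)\,dx$, the theorem has the following consequence.

**Corollary 3.1.** *For every $n\ge2$, there are distinct c.d.f.s $F$ and $G$, with smooth log-concave densities and support $[0,1]$, that satisfy (1) for all $m,l\le n$. In particular,*
$$\widehat{F^i}\big/\widehat{F^j}=\widehat{G^i}\big/\widehat{G^j}\qquad\text{on }(0,\infty),\quad 1\le i,j\le n,$$
*and the ratio $\mathbb E e^{-sX_{n:n}}/\mathbb E e^{-sX_{n-1:n}}$ does not determine the error distribution.*

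The last statement disproves the conjecture on c.d.f.s in Section 4 of Konstantopoulos and Yuan (2021), for every sample size. It does not conflict with their theorem. All derivatives of our c.d.f.s vanish at zero, so they are not right analytic there.

In large samples, an order statistic of the errors concentrates near a quantile and thus exposes $\xi$. Together with Theorem 3.1, this elementary fact classifies all designs.

**Corollary 3.2.** *Under Assumptions 3.1 and 3.2, a design identifies the model if and only if it is infinite.*

#### Discussion of Rossberg's Counterexample

Rossberg's distributions share a spacing distribution and are separated by a cross-sum. The distributions in Corollary 3.1 pass every cross-sum comparison up to sample size $n$. So neither coordinate of the restriction in Corollary 3.1 of CLX identifies the model by itself. By their Theorem 3.1, our two structures do give different joint distributions to every pair $(X_{r:m},X_{s:m})$ with $r<s$. For $m\le n$, the whole difference lies in the copula.

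### 3.3 Extension to Rounded Spacings

Now fix $n$, write $X_{(r)}=X_{r:n}$, and allow the independent errors to have different distributions. A structure is then a list $(F_\xi,F_{\varepsilon_1},\dots,F_{\varepsilon_n})$. For a mesh $q>0$, define
$$Y=\bigl(\lfloor (X_i-X_j)/q\rfloor\bigr)_{1\le i,j\le n}.$$
The array $Y$ reveals who holds each rank, and it gives every spacing rounded down to a multiple of $q$. Suppose the researcher knows the joint distribution of $(X_{(r)},Y)$ for each $r$.

**Theorem 3.2.** *Fix $n\ge2$, $q>0$ and $\kappa>0$. Prescribe an absolutely continuous target distribution on $\mathbb R$ for $\xi$, and one on $[0,\infty)$ for each $\varepsilon_j$. There are two structures with the following properties.*

*(a) All components have smooth densities and bounded support, and all errors have the same support $[0,b]$. Within each structure, errors with the same target have the same distribution.*

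*(b) For every $r$, the distribution of $(X_{(r)},Y)$ is the same under both structures.*

*(c) In total variation, each component of the first structure is within $\kappa$ of its target, and is more than $1-\kappa$ away from the corresponding component of the second structure.*

Equal error targets give the i.i.d. model. In general, both structures meet the assumptions of Corollary 3.2 of CLX, so the exact top two order statistics and the top identity would separate them. Thus one exact spacing achieves what all the rounded spacings together cannot.

**Remark 3.1.** Since $Y$ determines the ranking, $(X_j,Y)$ also has the same distribution under both structures, for each $j$. Hence Kotlarski's lemma fails for bounded variables with smooth densities if $X_1$ is recorded exactly and $X_2-X_1$ is rounded.

## 4 Conclusion

Over the class of smooth distributions with bounded support, the exact link between two order statistics cannot be replaced by finitely many marginals, or by identities and rounded spacings. Point identification from such data needs a further restriction, such as analyticity.

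The results have limits. They show that the model is not identified, and do not say that every structure has an equivalent rival. The c.d.f.s in each pair we construct are uniformly close and their variance gap is very small, so informative bounds on c.d.f.s remain possible. We also leave open whether the marginals identify the model when the exact but unlinked distribution of a spacing is added.

## Appendix A Proofs

### A.1 Supplementary Results

Fix $n\ge2$, $\kappa\in(0,1/20)$ and $p\in\{1,4\}$. The value $p=4$ will give part (a) of Theorem 3.1, and $p=1$ will give part (b).

Let $F_0$ be the c.d.f. with density
$$f_0(x)=c_\tau\exp\bigl(-\tau x^{-2}-\tau(1-x)^{-2}\bigr),\qquad 0<x<1,$$
where $\tau>0$ is so small that $|f_0-1|\le\kappa$ on $[\kappa,1-\kappa]$.

Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. Let $\Phi\ge0$ be a trigonometric polynomial with $\langle\Phi\rangle=1$ and with $\Phi\le\kappa$ on an arc of relative length $1-\kappa$. A Fejér kernel of high order will do. Define the trigonometric polynomial $W$ by
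$$W'=(1-2\kappa)(\Phi-1),\qquad\langle W\rangle=0.$$
Constants $C$ depend only on these choices and may change from line to line.

For $\lambda\ge1$ and smooth $u:\mathbb R\to\mathbb C$, set
$$\|u\|_\lambda=\sum_{j\ge0}\frac{\sup|u^{(j)}|}{\lambda^j\,j!^2}.$$
By the Leibniz rule, the functions of finite norm form a Banach algebra. The norm is translation invariant and nonincreasing in $\lambda$. With $|\gamma|$ the total variation norm of a complex measure $\gamma$,
$$\|\gamma*u\|_\lambda\le|\gamma|\,\|u\|_\lambda,\qquad \sup|u^{(j)}|\le j!^2\lambda^j\|u\|_\lambda,\qquad \|e^{\mathrm i j\lambda x}\|_\lambda\le e^{|j|}.\tag{A1}$$

Polynomials in the formal variable $z$ are always computed modulo $z^{n+1}$. If the coefficients are functions, the norm is the sum of their norms and the support is the union of their supports. The exponential of a polynomial with constant term $0$ is a finite sum, as are the logarithm and reciprocal of one with constant term $1$. These operations therefore preserve boundedness in norm, uniformly in $\lambda$. Also $\|\log(1+E)\|_\lambda\le C\|E\|_\lambda$ if $E$ has constant term $0$ and $\|E\|_\lambda\le1$.

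**Lemma A.1.** *Let $\gamma$ be a complex measure on $[0,h]$ with total mass zero and $|\gamma|\le2$. For every integer $N\ge1$,*
$$\|\gamma^{*N}*u\|_{4\lambda}\le(8h\lambda N^2)^N\|u\|_\lambda.$$

*Proof.* Zero mass gives $\sup|\gamma*v|\le2h\sup|v'|$. Hence the $j$th derivative of $\gamma^{*N}*u$ is bounded by $(2h)^N\sup|u^{(j+N)}|$. Since $(j+N)!\le2^{j+N}j!\,N^N$,
$$\frac1{(4\lambda)^j\,j!^2}\le\frac{(4\lambda N^2)^N}{\lambda^{j+N}(j+N)!^2}.$$
Sum over $j$. ∎

**Lemma A.2.** *For $0<s\le1$, $\|F_0(\cdot/s)\|_1\le\exp(C/s^2)$.*

*Proof.* Let $x\in(0,1)$ and $d=\min(x,1-x)$. We have $\operatorname{Re}w^{-2}\ge1/2$ when $|w-1|\le1/4$. So the analytic continuation of $f_0$ is bounded by $c_\tau e^{-\tau/(2d^2)}$ on the disc of radius $d/4$ about $x$. Cauchy's estimate and the inequality $d^{-2j}e^{-\tau/d^2}\le j!\,\tau^{-j}$ give $\sup|f_0^{(j)}|\le C^{j+1}j!^{3/2}$. The norm is thus at most $\sum_j(C/s)^j/\sqrt{j!}$. By the Cauchy–Schwarz inequality, $\sum_jy^j/\sqrt{j!}\le\sqrt2\,e^{y^2}$. ∎

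The *cutoff for $[x_0,x_1]$ with margin $s$* is
$$F_0\bigl(1+(x-x_0)/s\bigr)\,F_0\bigl(1+(x_1-x)/s\bigr).$$
It takes values in $[0,1]$, equals $1$ on $[x_0,x_1]$, and is supported in $[x_0-s,x_1+s]$. Its norm $\|\cdot\|_1$ is at most $\exp(C/s^2)$. We also use the fixed step $\sigma(x)=F_0(5x-2)$, which is $0$ for $x\le2/5$ and $1$ for $x\ge3/5$.

The next lemma adjusts the cumulants of an oscillation. Put $\Gamma(z)=\log\langle e^{zW}\rangle$, which is divisible by $z^2$.

**Lemma A.3.** *There are real power series $b_0,\dots,b_{n-1}$ in $y=(y_2,\dots,y_n)$, absolutely convergent near zero and without constant terms, such that for small $y$,*
$$\log\Bigl\langle\exp\Bigl(zW+z\sum_{j=0}^{n-1}b_j(y)W^j\Bigr)\Bigr\rangle=\Gamma(z)+\sum_{i=2}^ny_iz^i.$$

*Proof.* The first $n$ moments of $W+\sum_jb_jW^j$ are polynomials in $b$. Their Jacobian at $b=0$ has entries $i\langle W^{i-1}W^j\rangle$. Up to row factors, this is the Gram matrix of $1,W,\dots,W^{n-1}$, which is nonsingular because $W$ is continuous and nonconstant. Moments and cumulants are related by a polynomial map with a polynomial inverse. The analytic inverse function theorem now gives the claim. ∎

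These series may be evaluated at functions $y_i(x)$ of small norm. Then $\|b_j(y)\|_\lambda\le C\max_i\|y_i\|_\lambda$, and $b_j(y)$ vanishes wherever $y$ does.

From now on, $\Lambda$ is a large integer, $\ell=1/\Lambda$, and $\nu_0=(\delta_0+\delta_\ell)/2$, where $\delta_x$ is the unit mass at $x$. The next lemma supplies the starting factorization.

**Lemma A.4.** *Let $H$ be real and smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\|H\|_1<\infty$. For large $\Lambda$, there is a real function $A$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1-\ell,\infty)$, such that $\nu_0*A-H$ is supported in $[1/3,2/3]$ and*
$$\|A\|_4\le C\Lambda\|H\|_1,\qquad\|\nu_0*A-H\|_4\le e^{-\Lambda^{1/3}}\|H\|_1.$$
*The threshold for $\Lambda$ does not depend on $H$.*

*Proof.* The locally finite sums
$$A^-(x)=2\sum_{j\ge0}(-1)^jH(x-j\ell),\qquad A^+(x)=1+2\sum_{j\ge0}(-1)^j\bigl[H(x+(j+1)\ell)-1\bigr]$$
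both solve $\nu_0*A^\pm=H$. Also $A^-=0$ on $(-\infty,0]$ and $A^+=1$ on $[1-\ell,\infty)$.

The difference $P=A^+-A^-$ satisfies $P(x-\ell)=-P(x)$. Thus $\gamma*P=P$ for $\gamma=(\delta_0-\delta_\ell)/2$. With $N=\lceil\Lambda^{1/3}\rceil$,
$$P(x)=\gamma^{*N}*P(x)=-2\sum_{j\in\mathbb Z}(-1)^j(\gamma^{*N}*H)(x-j\ell).$$
The function $\gamma^{*N}*H$ is supported in $[0,1+N\ell]$, so at most $\Lambda+N+1$ terms contribute at any point. By Lemma A.1,
$$\|P\|_4\le2(\Lambda+N+1)(8\ell N^2)^N\|H\|_1\le e^{-2N}\|H\|_1.$$

Take $A=A^-+\sigma P$. Then
$$(\nu_0*A-H)(x)=\tfrac12\bigl[\sigma(x)-\sigma(x-\ell)\bigr]P(x),$$
which has the stated support and norm. The bound on $A$ follows because $A^-$ has at most $\Lambda+1$ nonzero terms on $(-\infty,1]$, and $A$ is constant beyond that point. ∎

**Parameters.** The construction runs in rounds $k=1,2,\dots$. Round $k$ has one step for each $a\in\{1,2\}$, numbered $t=2k-2+a$. For $t\ge0$ and $k\ge1$, put
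$$N_t=\Lambda^{2^{t+4}},\qquad\omega_t=N_t^8,\qquad T_k=\Lambda^{4^{k-1}},\qquad d_k=4^{-k}\ell,\qquad J_k=[d_{k+1},1-d_{k+1}].$$
Step $t$ uses frequency $\omega_t$. Round $k$ uses an amplitude $\alpha_k$, an interval $I_k$ and a shift $c_k$, as follows.

| Round | $\alpha_k$ | $I_k$ | $c_k$ |
|---|---|---|---|
| $k=1$ | $\omega_2^{-p}$ | $[1/3,\,2/3]$ | $d_2$ |
| $k$ even | $e^{-T_k}$ | $[d_k,\,2/3]$ | $d_{k+1}$ |
| $k\ge3$ odd | $e^{-T_k}$ | $[1/3,\,1-d_k]$ | $\ell-2d_{k+1}$ |

Let $\chi_1$ be the cutoff for $[2\kappa,1-2\kappa]$ with margin $\kappa$. For $k\ge2$, let $\chi_k$ be the cutoff for $I_k$ with margin $d_{k+1}$. For large $\Lambda$, each $\chi_k$ equals $1$ on $I_k$ and is supported in $J_k$, and
$$[c_k,c_k+d_{k+1}]\subset[d_{k+1},\ell-d_{k+1}],\qquad\operatorname{supp}\chi_k-c_k\subset[d_{k+1},1-\ell-d_{k+1}].\tag{A2}$$

Below, inequalities are asserted for large $\Lambda$, and $o(\cdot)$ refers to $\Lambda\to\infty$. Both are uniform in $k$ and $t$. The definitions give
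$$d_{k+1}^{-2}=o(T_k)\ \ (k\ge2),\qquad\omega_{2k}=T_k^{512},\qquad N_{2k-1}=T_{k+2}^2.\tag{A3}$$
Set $\Gamma_k(x)=\Gamma(\alpha_k\chi_k(x)z)$. By Lemma A.2 and (A3), for all $k\ge1$,
$$\|\alpha_k\chi_k\|_1\le\alpha_k^{3/4},\qquad\|\Gamma_k\|_1\le\alpha_k,\qquad4e^{-N_{2k-1}}\le\alpha_{k+2}^{n+1},\qquad\sum_j\alpha_j^{1/2}=o(1).\tag{A4}$$

**States.** A *state* consists of real signed measures $\nu_1,\nu_2$ on $[0,\ell]$, each of total mass one, and real smooth functions $B,A_1,\dots,A_n$, each equal to $0$ on $(-\infty,0]$ and to $1$ on $[1-\ell,\infty)$. It determines
$$A=1+\sum_{i=1}^nA_i\frac{z^i}{i!},\qquad M_a=\nu_a*A,\qquad F_a=\nu_a*A_1,\qquad H_a=\nu_a*B.$$
Define the slack $Q_a$, which is divisible by $z^2$, by
$$\log M_a=zF_a+Q_a.$$
Then $Q_a=0$ means that $\nu_a*A_i=F_a^{\,i}$ for all $i\le n$. Since convolution is commutative, every state satisfies
$$H_2'*(\nu_1*A_i)=H_1'*(\nu_2*A_i),\qquad i=1,\dots,n.\tag{A5}$$

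**Lemma A.5.** *For large $\Lambda$, there is a sequence of states, indexed by $t\ge0$, with the following properties for $a=1,2$.*

*(i) $|\nu_a|\le e^{4N_t}$, $\ \|A\|_{\omega_t}+\|B\|_{\omega_t}\le N_t$, and $\|F_a-F_0\|_{\omega_t}\le1$.*

*(ii) The slack has the form*
$$Q_a=\sum_{k:\ 2k-2+a>t}(\Gamma_k+e_{k,a}).$$
*Each $e_{k,a}$, which may depend on $t$, is real, divisible by $z^2$ and supported in $I_k$, and $\|e_{k,a}\|_{\omega_t}\le\alpha_k^{n+1}$.*

*(iii) For $t\ge2$, the moments of $\nu_2-\nu_1$ of orders $0,1,2$ are $0,0,\rho$, where $\rho>0$ does not depend on $t$.*

*(iv) After round $k\ge2$, each of $F_1,F_2,H_1,H_2$ has the form $F_0+g+u_1+\dots+u_k$. The leading terms $g$ are, respectively,*
$$\omega_2^{-p}\chi_1W(\omega_1x),\qquad\omega_2^{-p}\chi_1W(\omega_2x),\qquad\omega_1^{-p}\chi_1W(\omega_1x),\qquad0.$$
*The $u_j$ depend on the function but not on $k$. The term $u_1$ is supported in $I_1$, with $\|u_1\|_{\omega_2}\le e^{-\Lambda^{1/4}}$. For $j\ge2$, $u_j$ is supported in $J_j$, with $\|u_j\|_{\omega_{2j}}\le\alpha_j^{1/2}$.*

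*Proof.* **The initial state.** Let $M^0=\exp(zF_0+\sum_k\Gamma_k)$. By (A4), $\|M^0\|_1\le C$. For $i\ge1$, the coefficient of $z^i/i!$ in $M^0$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Apply Lemma A.4 to it to obtain $A_i$. Set $B=A_1$ and $\nu_1=\nu_2=\nu_0$.

Then $\log M_a-\log M^0$ is supported in $I_1$, and its norm $\|\cdot\|_4$ is at most $Ce^{-\Lambda^{1/3}}$. Its coefficient of $z$ is $F_a-F_0=H_a-F_0$. Call the remaining part $e_{1,a}$, and set $e_{k,a}=0$ for $k\ge2$. Since $\alpha_1$ is a fixed power of $\Lambda$, (i) and (ii) hold at $t=0$.

Now suppose that states $0,\dots,t-1$ have been constructed, where $t=2k-2+a$. Abbreviate
$$N=N_t,\qquad\omega=\omega_t=N^8,\qquad\lambda=\omega_{t-1}=N^4,\qquad\bar a=3-a.$$
By (i), (ii) and (A4), both $\log M_1$ and $\log M_2$ have $\lambda$-norm at most $\|F_0\|_1+2$. The constants below are therefore independent of $t$ and $\Lambda$.

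**The oscillation.** Write $e_{k,a}=\sum_{i=2}^ny_i(x)(\alpha_kz)^i$. By (ii), $\|y_i\|_\lambda\le\alpha_k$. Define
$$U(x,\theta)=\alpha_k\chi_k(x)W(\theta)+\alpha_k\sum_{j=0}^{n-1}b_j(y(x))W(\theta)^j.\tag{A6}$$
On $I_k$ we have $\chi_k=1$, and off $I_k$ we have $y=0$. Lemma A.3 in the first case, and the definition of $\Gamma_k$ in the second, give
$$\log\langle e^{zU(x,\cdot)}\rangle=\Gamma_k+e_{k,a}.$$

The following trigonometric polynomial in $\theta$ has mean zero, so it has an expansion
$$M_a(x)\left(\frac{e^{zU(x,\theta)}}{\langle e^{zU(x,\cdot)}\rangle}-1\right)=\sum_{0<|j|\le D}w_j(x)e^{\mathrm ij\theta}.$$
Here $D$ depends only on $n$ and $W$. Each $w_j$ is divisible by $z$, is supported in $\operatorname{supp}\chi_k$, and satisfies $\|w_j\|_\lambda\le C$. Let $w(x)$ be this real expression evaluated at $\theta=\omega x$. Then
$$\log(M_a+w)=\log M_a+zU(x,\omega x)-\Gamma_k-e_{k,a}.\tag{A7}$$
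By (A1) and (A4), $\|w\|_\omega\le C$ and $\|U(x,\omega x)\|_\omega\le C\alpha_k^{3/4}$.

Let $v(x)=\omega_1^{-p}\chi_1(x)W(\omega_1x)$ if $t=1$, and $v=0$ otherwise. This function has an expansion with the same support and norm properties as that of $w$.

**The filter.** Let $h=2\pi/\omega$, let $\beta$ be the uniform distribution on $[0,h]$, and set
$$\phi=(\delta_0-\beta^{*N})^{*N}.$$
Then $|\phi|\le2^N$, and $\phi$ is supported in $[0,N^2h]\subset[0,d_{k+1}]$. As an $N$-fold convolution of a measure of mass zero, $\phi$ has vanishing moments of all orders below $N$. Lemma A.1, applied to $\delta_0-\beta^{*N}$ on $[0,Nh]$, shows that $\phi$ suppresses slowly varying functions:
$$\|\phi*u\|_\omega\le(16\pi/N)^N\|u\|_\lambda.\tag{A8}$$

On the other hand, $\phi$ almost reproduces $w$ and $v$. For an integer $j\ne0$, the measure $\beta_j(dx)=e^{-\mathrm ij\omega x}\beta(dx)$ has mass zero, and
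$$\beta^{*N}*(u\,e^{\mathrm ij\omega x})=e^{\mathrm ij\omega x}\,(\beta_j^{*N}*u).$$
By the binomial theorem, $\phi-\delta_0=\psi*\beta^{*N}$ with $|\psi|\le2^N$. Lemma A.1 and (A1) now give
$$\|\phi*w-w\|_\omega+\|\phi*v-v\|_\omega\le C(32\pi/N^2)^N.\tag{A9}$$

**The new state.** Put
$$\Delta\nu=e^{3N}\delta_{c_k}*\phi,\qquad\Delta A=e^{-3N}w(\cdot+c_k),\qquad\Delta B=e^{-3N}v(\cdot+c_k).$$
To separate the variances, let $\mu=e^{-3N}\delta_{c_k}*(\delta_0-\delta_h)^{*2}$ if $t=2$, and $\mu=0$ otherwise. Replace $(\nu_a,A,B)$ by
$$(\nu_a+\Delta\nu+\mu,\ A+\Delta A,\ B+\Delta B),$$
and leave $\nu_{\bar a}$ unchanged.

By (A2), the result is a state. The first two bounds in (i) hold because $N_{t-1}=\sqrt N$ and
$$e^{4\sqrt N}+2^Ne^{3N}+4\le e^{4N},\qquad\sqrt N+Ce^{-3N}\le N.$$
The moments of $\Delta\nu$ of orders $0,1,2$ vanish. At $t=2$, those of $\mu$ are $0,0,2h^2e^{-3N}$. This proves (iii).

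**The errors.** Since $\Delta\nu*\Delta A=\phi*w$, the new values of $M_a$ and $M_{\bar a}$ are $M_a+w+E_a$ and $M_{\bar a}+E_{\bar a}$. In terms of the old state,
$$E_a=(\phi*w-w)+\Delta\nu*A+\nu_a*\Delta A+\mu*(A+\Delta A),\qquad E_{\bar a}=\nu_{\bar a}*\Delta A.$$
By (A9), (A8) and (i), the four terms of $E_a$ have $\omega$-norms at most
$$C(32\pi/N^2)^N,\qquad\sqrt N\,e^{3N}(16\pi/N)^N,\qquad Ce^{4\sqrt N-3N},\qquad4Ne^{-3N}.$$
The third bound also applies to $E_{\bar a}$. Hence $\|E_1\|_\omega,\|E_2\|_\omega\le e^{-2N}$.

Both errors are divisible by $z$ and supported in $J_k$. To check the support, note that $\Delta\nu$ and $\mu$ have mass zero and live on $[d_{k+1},\ell-d_{k+1}]$, while $A$ is constant on each of $(-\infty,0]$ and $[1-\ell,\infty)$. Also, by (A2), the convolution of $\Delta A$ with any measure on $[0,\ell]$ is supported in $J_k$, as is $w$ itself.

The same computation with $(B,v)$ in place of $(A,w)$ applies to $H_1$ and $H_2$. Up to errors supported in $J_k$ with $\omega$-norm at most $e^{-2N}$, the function $H_a$ increases by $v$ and $H_{\bar a}$ is unchanged.

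**Passing the errors on.** Define
$$L_a=\log\bigl(1+E_a/(M_a+w)\bigr),\qquad L_{\bar a}=\log\bigl(1+E_{\bar a}/M_{\bar a}\bigr).$$
These are supported in $J_k$ and have $\omega$-norm at most $Ce^{-2N}$. By (A7), the step adds
$$zU(x,\omega x)-\Gamma_k-e_{k,a}+L_a$$
to $\log M_a$, and it adds $L_{\bar a}$ to $\log M_{\bar a}$. In particular, the term $\Gamma_k+e_{k,a}$ leaves the slack.

The coefficients of $z$ in these increments are the changes in $F_1$ and $F_2$. Their $\omega$-norms are at most $C\alpha_k^{3/4}$. Summing over all steps so far and using (A4) gives the last bound in (i).

For $b=1,2$, let $\tilde L_b$ be $L_b$ without its linear term. One of $k+1,k+2$ is even and the other is odd. Add $(1-\sigma)\tilde L_b$ to $e_{k',b}$ for the even index $k'$, and add $\sigma\tilde L_b$ to $e_{k',b}$ for the odd index $k'$. Each addition is supported in the corresponding $I_{k'}$, because $d_{k'}\le d_{k+1}$. By (A4), its $\omega$-norm is at most
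$$e^{-N}\le e^{-N_{2k-1}}\le\alpha_{k'}^{n+1}/4.$$
For $k'\ge2$, the term $e_{k',b}$ starts at zero and receives at most four additions, from the steps of rounds $k'-2$ and $k'-1$. The terms $e_{1,b}$ receive none. Since the norms are nonincreasing in $t$, (ii) holds. This completes the induction.

**The decomposition in (iv).** The leading terms $g$ come from $v$ and from the first term of (A6) in round 1. Let $u_1$ collect the initial discrepancy from $F_0$ and, for $F_1$ and $F_2$, the second term of (A6) in round 1. It is supported in $I_1$, and
$$\|u_1\|_{\omega_2}\le C\alpha_1^{-n}e^{-\Lambda^{1/3}}\le e^{-\Lambda^{1/4}}.$$
Let $u_2$ collect the errors of round 1 and all changes in round 2. For $j\ge3$, let $u_j$ collect all changes in round $j$. For $j\ge2$, $u_j$ is supported in $J_j$, and by (A4) its $\omega_{2j}$-norm is at most $C\alpha_j^{3/4}\le\alpha_j^{1/2}$. ∎

### A.2 Proofs of Main Results

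*Proof of Lemma 3.1.* Suppose (1) holds. Fix $(s,l)\in\mathcal D$, let $F_\xi$ be the distribution of $\eta'_{s:l}$, and let $G_\xi$ be that of $\eta_{s:l}$. Then (1) says that the marginals agree.

Conversely, suppose the marginals agree, with latent variables $\xi$ and $\xi'$. In terms of characteristic functions, $\psi_\xi\psi_{\eta_{r:m}}=\psi_{\xi'}\psi_{\eta'_{r:m}}$ for all $(r,m)\in\mathcal D$. Near zero, $\psi_\xi$ and $\psi_{\xi'}$ do not vanish, so
$$\psi_{\eta_{r:m}}\psi_{\eta'_{s:l}}=\psi_{\eta'_{r:m}}\psi_{\eta_{s:l}}$$
there. Both sides are entire because the errors are bounded. They therefore agree everywhere, which is (1). ∎

*Proof of Theorem 3.1.* **Step 1 (Convergence).** Take the states of Lemma A.5. By (iv), (A1) and (A3), for $k\ge2$ and $j\ge0$,
$$\sup|u_k^{(j)}|\le j!^2\,T_k^{512j}\,e^{-T_k/2}.\tag{A10}$$
For each $j$, this is summable in $k$. Hence $F_a$ and $H_a$ converge uniformly, together with all derivatives. We keep the same symbols for the limits. They are smooth, equal to $0$ on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$.

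By (ii) and (A4), $Q_a\to0$ uniformly as $t\to\infty$. Thus $\nu_a*A_i\to F_a^{\,i}$ uniformly for $i\le n$. Passing to the limit in (A5) gives (2).

**Step 2 (The derivatives).** For $k\ge2$, the function $1/f_0$ and its first two derivatives are bounded on $J_k$ by $\exp(Cd_{k+1}^{-2})=e^{o(T_k)}$. On $I_1$ they are bounded by $C$, and the first three derivatives of $u_1$ are at most $C\omega_2^3e^{-\Lambda^{1/4}}=o(1)$. With (A10), this shows that $\sum_ku_k'/f_0$ and its first two derivatives are $o(1)$, uniformly on $(0,1)$. So the derivative of each limit is
$$f_0\cdot(1+o(1))+g',\tag{A11}$$
where the $o(1)$ term is small in $C^2(0,1)$.

**Step 3 (The case $p=4$).** Here $g'$ is supported in $[\kappa,1-\kappa]$ and is $O(1/\omega_1)$ in $C^2$. It can be absorbed into the $o(1)$ term of (A11). All four derivatives are therefore positive on $(0,1)$, so the limits are c.d.f.s. The logarithm of each density has second derivative
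$$(\log f_0)''+o(1)\le-12\tau+o(1)<0.$$
Hence the densities are log-concave.

**Step 4 (The case $p=1$).** For $F_1$ and $H_2$, we have $g'=o(1)$ uniformly, with support in $[\kappa,1-\kappa]$. Their derivatives are thus $f_0\cdot(1+o(1))$ uniformly. These are positive on $(0,1)$ and at least $1-2\kappa$ on $[\kappa,1-\kappa]$. So $F_1$ and $H_2$ are c.d.f.s within $4\kappa$ of the uniform distribution in total variation.

For $F_2$ and $H_1$, take $\omega=\omega_2$ and $\omega=\omega_1$, respectively. The derivative is
$$f_0(x)(1+o(1))+(1-2\kappa)\chi_1(x)\bigl(\Phi(\omega x)-1\bigr),$$
with the $o(1)$ uniform in $x$. On $[\kappa,1-\kappa]$ this is at least $\kappa-o(1)$, and elsewhere the second term vanishes. So $F_2$ and $H_1$ are also c.d.f.s with positive densities on $(0,1)$.

The set $S=\{x\in[2\kappa,1-2\kappa]:\Phi(\omega x)\le\kappa\}$ has length at least $(1-4\kappa)(1-\kappa)-o(1)\ge1-5\kappa$. On $S$, the density just displayed is at most
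$$1+\kappa-(1-2\kappa)(1-\kappa)+o(1)\le4\kappa.$$
In contrast, $F_1$ and $H_2$ give $S$ probability at least $(1-2\kappa)(1-5\kappa)\ge1-7\kappa$. Therefore
$$d_{TV}(F_1,F_2)\ge1-11\kappa,\qquad d_{TV}(H_2,H_1)\ge1-11\kappa.$$

**Step 5 (The two structures).** Set $(F_\xi,F_\varepsilon)=(H_2,F_1)$ and $(G_\xi,G_\varepsilon)=(H_1,F_2)$. Under the first structure, the c.d.f. of $X_{r:m}$ is
$$H_2'*\sum_{j=r}^m\binom mjF_1^{\,j}(1-F_1)^{m-j}.$$
The sum is a polynomial in $F_1$ of degree at most $m$ with no constant term. By (2), the second structure gives the same c.d.f. whenever $m\le n$.

At every step $t\ge2$, we have $F_2'-F_1'=(\nu_2-\nu_1)*A_1'$ and $\int A_1'=1$. By (iii), this difference has moments $0,0,\rho$, and the same is true in the limit. Thus the variance of $G_\varepsilon$ exceeds that of $F_\varepsilon$ by $\rho>0$.

Step 3 gives (a). Since $\kappa$ may be taken arbitrarily small, Step 4 gives (b). ∎

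*Proof of Corollary 3.1.* Apply Lemma 3.1 to the structures of Theorem 3.1(a), and take Laplace transforms in (1). The choice $(r,m)=(i,i)$, $(s,l)=(j,j)$ gives the displayed identity, since the Laplace transform of the distribution of $\eta_{i:i}$ at $s$ is $s\,\widehat{F^i}(s)$. The choice $(n,n)$, $(n-1,n)$ gives the last claim. ∎

*Proof of Corollary 3.2.* By Theorem 3.1, a finite design does not identify the model.

An infinite design contains a sequence $(r_k,m_k)$ with $m_k\to\infty$ and $r_k/m_k\to u\in[0,1]$. The corresponding uniform order statistics converge in probability to $u$. Under Assumption 3.2, the error quantile function extends continuously to $[0,1]$. Hence $X_{r_k:m_k}$ converges in distribution to $\xi$ plus a constant.

If two structures generate the same marginals, it follows that $\xi'\overset d=\xi+c$ for some $c$. For any $(r,m)\in\mathcal D$, we then have $\psi_{\eta_{r:m}}(t)=e^{\mathrm ict}\psi_{\eta'_{r:m}}(t)$ near zero, and hence everywhere by analyticity. Both supports start at zero, so $c=0$. The c.d.f. of an order statistic is a strictly increasing function of the parent c.d.f., so the error distributions agree as well. ∎

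*Proof of Theorem 3.2.* Let $h=q/L$ for a large integer $L$, and let $U$ be uniform on $(0,1)$. Every density is the $L^1$ limit, as $h\to0$, of its averages over the cells $[kh,(k+1)h)$. So there are independent integer-valued variables $K_0,\dots,K_n$, independent of $U$, such that $h(K_j+U)$ is within $\kappa/2$ of the $j$th target in total variation. Here $j=0$ refers to $\xi$.

By truncating and mixing in a small uniform component, we may take $K_0$ bounded and give $K_1,\dots,K_n$ a common support $\{0,\dots,\bar K\}$. Errors with equal targets are given equal distributions of $K_j$.

Take the two structures of Theorem 3.1(b), with tolerance $\kappa/2$. From either one, draw a latent variable $V_0$ and errors $V_1,\dots,V_n$, independently of $K=(K_0,\dots,K_n)$. Set
$$\xi=h(K_0+V_0),\qquad\varepsilon_j=h(K_j+V_j).$$
The two resulting structures satisfy (a), with $b=h(\bar K+1)$. The map $(k,v)\mapsto h(k+v)$ is injective on $\mathbb Z\times(0,1)$. It therefore preserves total variation distances, and (c) follows from Theorem 3.1(b) and the triangle inequality.

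For (b), let $\pi_j$ be the rank of $V_j$ among $V_1,\dots,V_n$. Under both structures, $\pi$ is a uniform random permutation, and $(K,\pi)$ is independent of $(V_0,V_{1:n},\dots,V_{n:n})$. Almost surely,
$$\lfloor(X_i-X_j)/h\rfloor=K_i-K_j-1\{\pi_i<\pi_j\}.$$
Also $\lfloor x/q\rfloor=\lfloor\lfloor x/h\rfloor/L\rfloor$ for all $x$. Hence $Y$ is a function of $(K,\pi)$, and so is the index $R$ for which $X_R=X_{(r)}$. Finally,
$$X_{(r)}=h(K_0+K_R)+h\,(V_0+V_{\pi_R:n}).$$
Given $(K,\pi)$, the first term and the rank $\pi_R$ are fixed. By Theorem 3.1, the second term then has the same conditional distribution under both structures. So $(X_{(r)},K,\pi)$ has the same distribution under both, and therefore so does $(X_{(r)},Y)$. ∎
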